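# How Many Codewords Does Full Diversity Cost on Channels with Phase-Quantized Output?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best diversity order of block codes on the quasi-static Rayleigh fading channel with uniform $K$-sector phase quantization. We assume $K\ge3$, one transmit antenna, and channel state information (CSI) at the receiver only. To keep full diversity, a code over $K$-phase shift keying (PSK) must give up at least one bit per channel use. We show that the largest unrestricted code of length $n$ with full diversity has exactly $K^n-1$ codewords, unless $K$ is even and $n\ge3$ is odd, in which case it has exactly $K^n-2$. The exception is the parity obstruction of the 15-puzzle. For one receive antenna and $(1-\eta)K^n$ codewords within this limit, with $\eta\le1/2$, the least error probability at high SNR is $n^2K^2/(\eta\,\mathrm{SNR})$ up to an absolute constant. For one receive antenna and rates within $1/8$ bit of $\log_2K$, no input improves on the high-SNR outage probability of $\infty$-PSK by more than an absolute factor.

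## I. Introduction

A phase quantizer with $K$ sectors produces one of $K^n$ words in $n$ channel uses. A transmitter that knows the channel phase can use all of them reliably at high SNR. Without this knowledge, fading may rotate a symbol onto a sector boundary, where the output stays random however strong the signal is. Bernardo, Zhu and Evans [1] observed the consequence numerically. With eight sectors, the outage exponent falls from $1$ to $1/2$ above 2 bits for 8-PSK and above 2.5 bits for 16-PSK, whereas $\infty$-PSK shows no such threshold. They left open which input gives the best outage performance.

Outage describes the limit of long codes. At the other extreme, Gayan *et al.* [2] found that uncoded PSK has full diversity with at most $K/2$ points, diversity $1/2$ with $K$ points, and an error floor with more, when all sizes are powers of two. Wu *et al.* [3] treated quantization at the transmitter. For $L$ receive antennas, Ravinath *et al.* [4] obtained the orders $L$, $L/2$ and $0$ for uncoded PSK with fewer than $K$, exactly $K$, and more than $K$ points. These results give full-diversity codes with $(K-1)^n$ words. Packings of cubes in a torus [5], [6] give larger codes, but they leave at least a fraction $1/K$ of the outputs unused (see Section III-D).

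In this work, we find the best diversity order for every blocklength and code size when $K\ge3$. The cost of full diversity is one or two codewords in total. The proof views the codewords as tiles of a sliding puzzle driven by the channel phase. The converse uses the sign argument of Johnson and Story [7]. The construction adapts the coordinate-splitting method that Park [8] developed for Hamilton decompositions of directed tori. For one receive antenna and rates near $\log K$, we then bound the high-SNR error and outage probabilities from below, to within absolute constants of what is achievable.

## II. System Model

Fix an integer $K\ge3$. This includes every $b$-bit phase quantizer with $b\ge2$, and $K=4$ is the one-bit I/Q receiver. The quantizer $\mathcal Q$ outputs $y\in\mathbb Z_K$ on the sector
$$\mathcal R_y=\{z\in\mathbb C:\ 2\pi y/K\le\angle z<2\pi(y+1)/K\}.$$
When $x\in\mathbb C^n$ is sent at SNR $\gamma$, antenna $\ell\in\{1,\dots,L\}$ observes
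$$Y_{\ell,i}=\mathcal Q(\sqrt\gamma\,G_\ell x_i+N_{\ell,i}),\qquad i=1,\dots,n.$$
All $G_\ell$ and $N_{\ell,i}$ are independent $\mathcal{CN}(0,1)$ variables, and only the receiver knows the $G_\ell$.

A code is a list of $M\ge2$ equiprobable codewords such that $|x_i|^2$, averaged over all $nM$ entries, is at most $1$. Let $P_e^*(n,M,\gamma)$ be the infimum of the average error probability over all codes and decoders, which may depend on $\gamma$. *Full diversity* means error probability $O(\gamma^{-L})$ for fixed $n$ and $M$. We write $\log$ for the base-2 logarithm and $W_y(u)=\mathbb P\{u+N\in\mathcal R_y\}$.

**Lemma 1.** *The channel has the following properties.*

1. *If $u$ is within distance $D$ of $\mathcal R_y$, then $W_y(u)\ge c(D,K)>0$.*
2. *If $u$ is within distance $\sqrt2/4$ of a boundary ray, then $W_y(u)\le2^{-1/2}$ for all $y$.*
3. *The noise changes the phase of $u\neq0$ by at least $\psi\le\pi/2$ with probability at most $e^{-|u|^2\sin^2\psi}$.*
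4. *$W_y(u)\le(1+4|u|)/K$ for all $u$ and $y$.*

*Proof.* See Appendix A.

## III. Largest Full-Diversity Code for the Phase-Quantized Rayleigh Channel

Define
$$A(n,K)=\begin{cases}K^n-2,&K\text{ even and }n\ge3\text{ odd},\\ K^n-1,&\text{otherwise.}\end{cases}$$
We first show that full diversity requires a separation property, and that this property forces $M\le A(n,K)$. We then solve the corresponding sliding puzzle and turn the solution into a code.

### A. Necessity of separation

Call the elements of $\mathbb Z_K^n$ *cells*. At channel phase $\phi$, a codeword $x$ covers the cells
$$C_x(\phi)=\{y\in\mathbb Z_K^n:\ e^{j\phi}x_i\in\overline{\mathcal R}_{y_i}\text{ for all }i\},$$
where the bar denotes closure. A code is *separated* if its $M$ sets $C_x(\phi)$ are pairwise disjoint for every $\phi$.

**Lemma 2.** *There is a $c=c(K,L,n,M)>0$ such that, for $\gamma\ge1$, every code has error probability at least $c\gamma^{-L}$. The error probability is at least $c\gamma^{-L/2}$ if the code is not separated, and at least $c$ if $M>K^n$.*

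*Proof.* See Appendix A.

The thresholds of [1] already appear here. The symbols of $qK$-PSK form $q$ classes, and the symbols of one class reach the boundaries at the same phase. Some class accounts for at least $n/q$ entries per codeword on average. A codeword with $J$ entries on boundaries covers $2^J$ cells. By Jensen's inequality, a separated code over this alphabet satisfies $M2^{n/q}\le K^n$, so its rate is at most $\log K-1/q$. For $K=8$ and $q=1,2$, this gives 2 and 2.5 bits.

### B. A parity bound on the code size

**Proposition 1.** *Every separated code has $M\le A(n,K)$.*

*Proof.* A codeword with a zero entry covers at least $K\ge3$ cells, which gives $M\le K^n-2$. Assume that no entry is zero. At a phase where an entry lies on a boundary, its codeword covers at least two cells. Hence $M\le K^n-1$.

Suppose that $M=K^n-1$. Then no two of the $nM$ entries lie on boundaries at the same phase. Start at a phase where none does, so that exactly one cell is vacant, and increase the phase by $2\pi/K$. Each entry crosses one boundary. By separation, each crossing moves a codeword into the vacant cell, and so acts as a transposition.

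At the end, every codeword has been translated by $(1,\dots,1)$, and therefore so has the vacancy. This translation is thus a product of $nM$ transpositions. It has $K^{n-1}$ cycles of length $K$, so comparing signs gives
$$n(K^n-1)\equiv K^{n-1}(K-1)\pmod 2.$$
This fails when $K$ is even and $n\ge3$ is odd. ∎

### C. Solution of the sliding puzzle

To attain the bound, each codeword must move once in each coordinate direction, always into a vacant cell. We organize the moves into $n$ rounds and add one dimension at a time.

A *$d$-dimensional schedule* assigns a word $w_v\in\{1,\dots,d\}^n$ to each *token* $v\in\mathbb Z_K^d$, subject to two conditions:

- Each letter $i$ occurs the same number $m_i\ge1$ of times in every word.
- For $0\le k\le n$, the position map $f_k(v)=v+e_{w_v(1)}+\dots+e_{w_v(k)}$ is a bijection, where the $e_i$ are the unit vectors.

In round $k$, token $v$ enters the cell left by token $\sigma_k(v)$, where $\sigma_k=f_{k-1}^{-1}\circ f_k$. A *convoy* is a round $k$ together with a cycle of $\sigma_k$. Each convoy needs a vacancy in order to move, so we want as few convoys as possible. Let $V$ be the set of convoys, and let $S_i(v)\subseteq V$ consist of the $m_i$ convoys in which $v$ moves in direction $i$.

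**Lemma 3.** *Fix a letter $i$ and an integer $0<a<m_i$. Choose an $a$-element set $T(v)\subset S_i(v)$ for each token, and let $\kappa(\omega)$ count the chosen sets that contain the convoy $\omega$. Give each pair $(v,z)$, $z\in\mathbb Z_K$, the word $w_v$ with $i$ replaced by $d+1$ in the rounds of $T(v)$.*

*Under a suitable identification of the pairs with $\mathbb Z_K^{d+1}$, this is a schedule. Each convoy $\omega$ lifts to $\gcd(\kappa(\omega),K)$ convoys. For every $v$ in $\omega$, these share the $K$ tokens $(v,z)$ equally.*

*Proof.* See Appendix B.

A family of subsets of $V$ partitions $V$ into *components*, two elements being adjacent when they lie in a common set. Call the family *good* if it covers $V$, it is a union of *bundles* of $K$ equal sets, and, when $K$ is even, all its components have even size.

**Lemma 4** (Park [8, Theorem 3.1, Proposition 4.1, Lemma 4.5])**.** *Given a good family of $m$-element sets with $m\ge2$, one can choose an $\lfloor m/2\rfloor$-element subset of each member so that every count $\kappa(\omega)$ is coprime to $K$. Moreover, the chosen subsets, each repeated $K$ times, form a good family if their size is at least 2. The same holds for their complements in the members.*

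*Proof.* See Appendix B, which includes the argument because its explicit sets are needed afterwards.

**Proposition 2.** *There is an $n$-dimensional schedule in which every $\sigma_k$ is a single cycle, except that one $\sigma_k$ has two cycles when $K$ is even and $n\ge3$ is odd.*

*Proof.* Call a schedule good if the family $(S_i(v))_v$ is good whenever $m_i\ge2$. If $d<n$, some $m_i$ is at least 2. Lemmas 3 and 4 then lift a good schedule to a good schedule of dimension $d+1$, and each convoy lifts to a single convoy. The families of the unsplit letters are merely repeated $K$ times. It therefore suffices to find a good starting schedule.

The one-dimensional schedule has $\sigma_k(v)=v+1$ for all $k$, and $S_1(v)=V$ for all $K$ tokens. It is good if $K$ is odd or $n$ is even, and it settles $n=1$. In the remaining case, Appendix C constructs a good three-dimensional schedule with $n+1$ convoys. ∎

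Lemma 3 adapts [8, Lemmas 2.2 and 2.3], and the device of one additional cycle also appears in [8]. The constraint here is different. A Hamilton decomposition uses each direction once at every vertex, whereas a schedule uses each direction once along every trajectory. Hamilton decompositions exist for all $K\ge3$ and $n\ge2$ [8], while Propositions 1 and 3 show that the exception in Proposition 2 cannot be removed.

### D. From schedules to codes

**Proposition 3.** *Let $2\le M\le A(n,K)$ and $\eta=1-M/K^n$. There is a code of size $M$, independent of $\gamma$ and with all entries of modulus 1, that has full diversity for every $L$. For $L=1$ and all $\gamma>0$, its error probability is at most $n^2K^2/(\eta\gamma)$.*

*Proof.* See Appendix D.

We can now state the diversity order for every code size.

**Theorem 1.** *Fix $K\ge3$, $L\ge1$, $n\ge1$ and $M\ge2$. As $\gamma\to\infty$,*
$$P_e^*(n,M,\gamma)=\begin{cases}\Theta(\gamma^{-L}),&M\le A(n,K),\\ \Theta(\gamma^{-L/2}),&A(n,K)<M\le K^n,\\ \Theta(1),&M>K^n.\end{cases}$$

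*Proof.* The lower bounds follow from Lemma 2 and Proposition 1. The first upper bound is Proposition 3.

For the second, take $M$ distinct words whose entries are $K$th roots of unity. Let $D_\ell$ be the distance from $G_\ell$ to the boundary rays, and decode from the antenna with the largest $D_\ell$. An error requires a noise sample of modulus at least $\sqrt\gamma D_\ell$ at that antenna. The rays lie on at most $K$ lines, and the signed distance from $G_\ell$ to each line is $\mathcal N(0,1/2)$. The error probability is therefore at most
$$n\,\mathbb E\,e^{-\gamma\max_\ell D_\ell^2}\le n\big(\mathbb E\,e^{-\gamma D_1^2/L}\big)^L\le nK^L(1+\gamma/L)^{-L/2}.\qquad∎$$

As an example, take one-bit I/Q quantization and $n=2$. Give $v\in\mathbb Z_4^2$ the word $(2,1)$ if $v_1+v_2=0$, and the word $(1,2)$ otherwise. Both $\sigma_1$ and $\sigma_2$ are 16-cycles. Removing one token gives a 30-move solution of a toroidal 15-puzzle, and hence a full-diversity code with 15 words. A code over QPSK allows at most 4, and uncoded 3-PSK gives 9.

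The cube-packing criterion cannot reach these sizes. It asks that any two codewords differ in phase by more than $2\pi/K$ in some coordinate. If $a_n$ is the largest size of such a code, averaging over slabs slightly wider than $2\pi/K$ gives $a_n<Ka_{n-1}$, with $a_0=1$. Thus $a_n\le K^n-K^{n-1}-\dots-1$, which is 11 in the example.

## IV. Error and Outage Probability at High SNR

Let $L=1$ and $u=\sqrt\gamma\,G_1$, which has density $e^{-|u|^2/\gamma}/(\pi\gamma)$. The constant in Proposition 3 grows as the code fills the output space. We show that this is unavoidable by measuring the set of gains $u$ at which many symbols are close to a boundary.

Let $\mathcal B(\phi,s)$ be the closed ball of radius $s$ about $\phi$ in the circle $\mathbb T=\mathbb R/(2\pi/K)\mathbb Z$.

**Lemma 5.** *Let $\nu$ be a finite measure on $\mathbb T$ with total mass $|\nu|\ge K/(8\pi)$. The set*
$$E(\nu)=\{re^{j\phi}:\ r>0,\ \nu(\mathcal B(\phi,1/(4r)))\ge r\}$$
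*lies in the disc of radius $|\nu|$ and has area at least $K|\nu|/16$.*

*Proof.* See Appendix E.

Call a symbol $\xi$ *ambiguous* at $u=re^{j\phi}$ if $|\xi|^2\le2$ and $-\angle\xi\in\mathcal B(\phi,1/(4r))$, where $\angle0=0$. Then $u\xi$ is within $\sqrt2/4$ of a boundary ray. By Lemma 1(2), no output has probability above $2^{-1/2}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $L=1$, $K\ge3$, $n\ge1$, $K^n/2\le M\le A(n,K)$ and $\eta=1-M/K^n$,*
$$c\,\frac{n^2K^2}{\eta}\le\liminf_{\gamma\to\infty}\gamma P_e^*\le\limsup_{\gamma\to\infty}\gamma P_e^*\le\frac{n^2K^2}{\eta}.$$

*Proof.* The upper bound is Proposition 3. For the lower bound, see Appendix F.

Lemma 5 also applies to the outage question of [1]. Let $P^*_{\rm out}(R,\gamma)$ be the infimum, over all laws of a single input symbol $X$ with $\mathbb E|X|^2\le1$, of the probability that $I(X;Y\mid u)<R$. The input need not be symmetric or have constant amplitude.

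**Theorem 3.** *There is an absolute constant $c>0$ such that, for $L=1$, $K\ge3$ and $R=\log K-\varepsilon$ with $0<\varepsilon\le1/8$,*
$$c\,\frac{K^2}{\varepsilon^2}\le\liminf_{\gamma\to\infty}\gamma P^*_{\rm out}\le\limsup_{\gamma\to\infty}\gamma P^*_{\rm out}\le16\,\frac{K^2}{\varepsilon^2}.$$
*The upper bound holds for $\infty$-PSK, the uniform law on the unit circle.*

*Proof.* Put $r_0=K/(256\pi\varepsilon^2)$ and $\nu(\cdot)=r_0\,\mathbb P\{-\angle X\in\cdot\,,\ |X|^2\le2\}$. By Markov's inequality, $r_0\ge|\nu|\ge r_0/2\ge K/(8\pi)$.

For $u\in E(\nu)$, the input is ambiguous with probability at least $|u|/r_0$, so $H(Y\mid X,u)\ge|u|/(2r_0)$. An outage thus occurs on the part of $E(\nu)$ with $|u|>2\varepsilon r_0$. This part lies in the disc of radius $r_0$ and has area at least
$$Kr_0/32-4\pi\varepsilon^2r_0^2=Kr_0/64.$$
Hence $\gamma P^*_{\rm out}\ge e^{-r_0^2/\gamma}Kr_0/(64\pi)$, which gives the lower bound.

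For $\infty$-PSK, $Y$ is uniform given $u$. Let $\psi_y\in[0,\pi]$ be the angle from $uX$ to $\mathcal R_y$. Lemma 1(3) gives $W_y(uX)\le e^{-|u|^2\psi_y^2/\pi^2}$. Entropy is at most the Rényi entropy $2\log\sum_y\sqrt{W_y}$. Bounding the term of the sector containing $uX$ by 1 and averaging over $X$ yields
$$H(Y\mid X,u)\le\frac2{\ln2}\cdot\frac K\pi\int_0^\infty e^{-|u|^2\psi^2/(2\pi^2)}\,d\psi\le\frac{4K}{|u|}.$$
An outage therefore requires $|u|<4K/\varepsilon$, which has probability at most $16K^2/(\varepsilon^2\gamma)$. ∎

## V. Conclusion

For quasi-static Rayleigh fading with receiver CSI, one transmit antenna and $K\ge3$ sectors, we found the best diversity order at every blocklength and code size. The rate loss behind the threshold effect of [1] comes from the PSK alphabet. With freely chosen phases, full diversity costs one codeword, or two when parity requires it. For one receive antenna and rates near $\log K$, we also found the best high-SNR error and outage probabilities up to absolute constants. We did not optimize these constants, and we did not identify the exact outage-optimal input. The case $K=2$ and channels with several transmit antennas are not covered.

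## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.*

1. Take $u_0\in\overline{\mathcal R}_y$ with $|u-u_0|\le D$. A closed sector is a convex cone, so $u_0+\overline{\mathcal R}_y\subseteq\overline{\mathcal R}_y$. Hence $W_y(u)\ge W_y(u-u_0)\ge\min_{|v|\le D}W_y(v)>0$.
2. A point of a boundary ray is interior to no sector. Each sector therefore lies in a half-plane whose edge passes through that point. This gives $W_y(u)\le\Phi(1/2)<0.7$, where $\Phi$ is the standard normal distribution function.
3. The event requires $|N|\ge|u|\sin\psi$.
4. The phase density in [1, eq. (3)] is at most $1/(2\pi)+|u|/\sqrt\pi$. Multiply by $2\pi/K$. ∎

*Lemma 2.* Every entry has modulus at most $D=\sqrt{nM}$. Call a fading vector *bad* if there are two messages and a cell $y$ such that, for both messages, every mean $\sqrt\gamma G_\ell x_i$ is within $D$ of $\mathcal R_{y_i}$. By Lemma 1(1), either message then produces $y$ at all antennas with probability at least $c(D,K)^{nL}$. The conditional error probability is thus at least $c(D,K)^{nL}/M$. It remains to bound the probability of a bad vector.

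- For any code, the vector is bad if all $|G_\ell|^2\le1/\gamma$. This has probability $\Theta(\gamma^{-L})$.
- If two codewords cover a common cell at phase $\phi_0$, the vector is bad when all $|G_\ell|\le1$ and all $|\angle G_\ell-\phi_0|\le\gamma^{-1/2}$. This has probability $\Theta(\gamma^{-L/2})$.
- Nonzero entries meet boundaries at no more than $nMK$ phases. All $C_x(\phi)$ are therefore constant on some open arc of length $2\pi/(nMK)$. If $M>K^n$, two of them intersect there. The vector is bad when all its phases lie in this arc, which has probability $(nMK)^{-L}$.

None of these probabilities depends on the code. ∎

### B. Proofs of Lemmas 3 and 4

*Lemma 3.* Identify $(v,z)$ with the point $(v-ze_i,z)\in\mathbb Z_K^{d+1}$. A step in direction $d+1$ then sends the pair $(v,z)$ to $(v+e_i,z+1)$, and the other steps act on $v$ alone. Let $t_k(v)$ count the replaced letters among the first $k$. The new position maps and permutations are
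$$f'_k(v,z)=(f_k(v),\,z+t_k(v)),$$
$$\sigma'_k(v,z)=(\sigma_kv,\ z+t_k(v)-t_{k-1}(\sigma_kv)).$$
Each $f'_k$ is a bijection, and all new words have the same letter counts.

One circuit of a convoy $\omega$ in round $k$ adds $\sum_{v\in\omega}(t_k(v)-t_{k-1}(v))=\kappa(\omega)$ to $z$. This translation of $\mathbb Z_K$ has $\gcd(\kappa(\omega),K)$ orbits of equal size. ∎

*Lemma 4.* Put $a=\lfloor m/2\rfloor$. Consider a bundle with set $S$, and disjoint sets $S^+,S^-\subseteq S$ of equal size. Choose $F\subseteq S\setminus(S^+\cup S^-)$ with $|F|=a-|S^+|$. If $S^+$ is empty, select $F$ for all $K$ members. Otherwise fix $p\in S^+$ and $q\in S^-$, and select
$$\begin{aligned}T_1&=F\cup(S^-\setminus\{q\})\cup\{p\},\\ T_2&=F\cup(S^+\setminus\{p\})\cup\{q\},\\ T_3&=\dots=T_K=F\cup S^-.\end{aligned}\tag{1}$$
Elements of $S^+$ are selected once, elements of $S^-$ are selected $K-1$ times, and all others $0$ or $K$ times.

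*Odd $K$.* Process the bundles in turn, keeping the count of every element covered so far in $\{\pm1,\pm2\}$ modulo $K$. Let $P\subseteq S$ be the newly covered elements.

- If $|P|$ is even, halve $P$ into $S^+$ and $S^-$.
- If $|P|$ is odd and $P\ne S$, first add one old element of $S$. Give it a sign that keeps its count in the allowed set.
- If $P=S$ has odd size, set three elements aside, halve the rest, and use (1) with $F=\emptyset$. Add one of the three to $T_1$, one to $T_2$, and one to $T_3,\dots,T_K$. Their counts are $1,1,-2$ modulo $K$.

All final counts are coprime to $K$. The complements have the opposite counts modulo $K$, so both families cover $V$.

*Even $K$.* Pair up the elements of each component. Join each pair by a path in the incidence graph between elements and bundles, and keep the edges used an odd number of times. Elements now have odd degree, and bundles have even degree.

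Orient the kept edges so that in-degree and out-degree differ by at most one at every node, which the Euler circuit argument allows in any finite graph. Let $S^+$ and $S^-$ be the out-neighbors and in-neighbors of a bundle. Then (1) makes every count $\pm1$ modulo $K$, so both families cover $V$.

If $a\ge2$, both $T_1$ and $T_2$ meet $T_3$. Each set $S^+\cup S^-$ thus lies within one component of the chosen family. These sets have even size, and each element belongs to an odd number of them. Counting incidences within a component shows that its size is even. The complements have the form (1) with the signs exchanged, so the same argument applies to them. ∎

### C. The starting schedule for even $K$ and odd $n\ge3$

Write $n=2a+1$. Partition the rounds as $\{*\}\cup B_1\cup B_2$ with $|B_1|=|B_2|=a$. Also partition $B_1\cup B_2$ into $U$ and $U'$, of sizes $a+1$ and $a-1$. The set $U$ necessarily meets both $B_1$ and $B_2$. If $a\ge3$, arrange that $U'$ does too.

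*First split.* Apply Lemma 3 to the one-dimensional schedule, choosing $B_1$, $B_2$, and $K-2$ copies of $\{*\}\cup U'$. The counts are $1$ on $U$, $K-1$ on $U'$, and $K-2$ at $*$. Round $*$ therefore acquires two convoys $*_1,*_2$, and every other round keeps one.

The sets of letter 2 are $B_1$, $B_2$, $\{*_1\}\cup U'$ and $\{*_2\}\cup U'$, and they cover $V$. For even $a$, their components are unions of the even sets $B_1$, $B_2$ and $\{*_1,*_2\}$. For odd $a\ge3$, there is one component, of even size $n+1$. For $a=1$, nothing is required of this letter.

For letter 1, there are two groups of $K$ tokens. In group $\alpha\in\{1,2\}$, half have the set $B_\alpha\cup\{*_1\}$ and half have $B_\alpha\cup\{*_2\}$. The remaining $K-2$ bundles have the set $U$.

*Second split.* Treat group $\alpha$ temporarily as a bundle with set $\hat B_\alpha=B_\alpha\cup\{*_\alpha\}$. If $a$ is even, first form one pair inside $U$, with an element from each $B_\alpha$, and attribute it to a bundle with set $U$. In either case, pair all remaining elements within $\hat B_1$ and within $\hat B_2$, and attribute these pairs to the two groups.

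Give the elements of each pair opposite signs, with $*_1$ and $*_2$ positive. Apply (1), taking $p=*_\alpha$ in group $\alpha$. All counts are $\pm1$ modulo $K$. As in Appendix B, the chosen sets and their complements have even components whenever their size is at least 2.

Now assign these sets to the actual tokens. In group $\alpha$, only $T_1$ contains $*_\alpha$, and we give it to a token that lies in $*_\alpha$. Give the equal sets $T_3,T_4$ to one token in $*_1$ and one in $*_2$, which is possible because $K\ge4$. Assign the others arbitrarily.

The chosen sets and their counts are unchanged. The actual complements cover $V$, and they agree with the temporary ones once $*_1$ and $*_2$ are identified. If they have size at least 2, the complements of $T_3$ and $T_4$ connect $*_1$ to $*_2$. Each actual component is then a union of temporary components, and so has even size.

By Lemma 3, the lifted schedule still has $n+1$ convoys. All its sets are repeated $K$ times, so it is good. ∎

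### D. Proof of Proposition 3

*The code.* Take the schedule of Proposition 2, in which each word contains each letter once. Declare $h=K^n-M$ tokens to be *blanks*, so that every convoy contains a blank. This requires only $h_0=K^n-A(n,K)\in\{1,2\}$ suitably placed blanks. The others are chosen below.

The blanks cut the cycles of $\sigma_k$ into *runs* of consecutive non-blank tokens. For a run of length $s$, divide $[(k-1)/n,k/n)$ into $s$ equal half-open *windows*. Assign them to the tokens in order, beginning with the token whose image under $\sigma_k$ is a blank. Let $t_i(v)$ be the midpoint of the window in which $v$ moves in direction $i$. The codeword of a non-blank token $v$ is
$$x_i(v)=\exp\!\Big(j\frac{2\pi}K\big(v_i+1-t_i(v)\big)\Big).$$

*The decoder.* Write the channel phase as $2\pi t/K$. Subtracting $\lfloor t\rfloor$ from all outputs reduces to $t\in[0,1)$. Suppose that $t$ lies in the interval of round $k$. Token $v$ *owns* the cell $f_{k-1}(v)$ before its window, the cell $f_k(v)$ after it, and both cells during it.

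No cell has two owners. A conflict would require $f_k(v)=f_{k-1}(v')$, that is, $v'=\sigma_kv$. But then the window of $v'$ ends when that of $v$ begins. The decoder outputs the owner of the received cell, if there is one.

*Error probability.* The cells owned by $v$ form a product set. Let $\tau$ be the length of its window for direction $i$. The allowed outputs in coordinate $i$ are $\{v_i\}$ before this window, $\{v_i,v_i+1\}$ during it, and $\{v_i+1\}$ after it.

In units of $2\pi/K$, the noiseless phase is $v_i+1+t-t_i(v)$. Its distance from the disallowed sectors is at least $\delta$, where $\delta=1/2$ inside the window and $\delta=\operatorname{dist}(t-t_i(v),\mathbb Z)\ge\tau/2$ outside it. By Lemma 1(3), a disallowed output has probability at most
$$\exp(-16\gamma|G|^2\delta^2/K^2).\tag{2}$$
Since $\delta\ge1/(2nM)$ and $\max_\ell|G_\ell|^2\ge\sum_\ell|G_\ell|^2/L$, decoding from the strongest antenna gives error probability $O(\gamma^{-L})$.

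For $L=1$, the variable $t$ is uniform and independent of $|G|$. The mean of (2) is thus at most
$$\frac{K^2}{16\gamma}\Big(4\tau+\int_{\tau/2}^{1/2}\frac{2\,d\delta}{\delta^2}\Big)\le\frac{K^2}{4\gamma\tau}=\frac{nK^2s}{4\gamma},$$
where $s$ is the length of the relevant run. The error probability is at most $n^2K^2\bar s/(4\gamma)$, where $\bar s$ is the run length averaged over codewords and rounds.

Finally, choose the other $h-h_0$ blanks uniformly at random. Given that $v$ is not a blank, the expected number of tokens ahead of it in its run is at most $(M-1)/(h-h_0+1)\le2M/h$. The same bound holds for those behind it. Some choice therefore has $\bar s\le1+4M/h\le4/\eta$. ∎

### E. Proof of Lemma 5

The disc bound is immediate. For $\theta\in\mathbb T$, let $\rho(\theta)$ be the largest $r$ with $\nu(\mathcal B(\theta,1/(8r)))\ge r$. It exists because the left side is nonincreasing and left-continuous in $r$. It is at least $K/(8\pi)$ because $\mathcal B(\theta,\pi/K)=\mathbb T$.

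Let $I(\theta)$ be the open arc of radius $1/(8\rho(\theta))$ about $\theta$. Letting $r$ decrease to $\rho(\theta)$ gives $\nu(I(\theta))\le\rho(\theta)$.

If $\phi\in I(\theta)$ and $0<r\le\rho(\theta)$, then $\mathcal B(\phi,1/(4r))$ contains $\mathcal B(\theta,1/(8\rho(\theta)))$, so $re^{j\phi}\in E(\nu)$. These points form $K$ wedges of total area $K\rho(\theta)/8$.

Choose a minimal finite cover of $\mathbb T$ by the arcs $I(\theta)$. Among three arcs with a common point, one lies in the union of the other two. Thus no point is covered more than twice. Summing over the cover gives
$$\operatorname{area}E(\nu)\ge\frac K{16}\sum_\theta\rho(\theta)\ge\frac K{16}\sum_\theta\nu(I(\theta))\ge\frac{K|\nu|}{16}.\qquad∎$$

### F. Proof of the lower bound in Theorem 2

We use a form of the meta-converse [9] whose threshold depends on the fading. Fix a code, a gain $u$, and $\lambda\in(0,1/2]$. Let $P_x$ be the output law of codeword $x$, and let $\mathcal D_x$ be its decoding region. Then
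$$1-P_x(\mathcal D_x)+\lambda|\mathcal D_x|\ge\sum_y\min\{P_x(y),\lambda\}.$$
Put $\Delta_x=\sum_y\min\{P_x(y),\lambda\}-\lambda$. Summing over the codewords and using $(K^n-M)/M\le2\eta$ gives
$$\mathbb P\{\text{error}\mid u\}\ge\frac1M\sum_x\Delta_x-2\eta\lambda.\tag{3}$$
Let $p=\max_yP_x(y)$. If $p\le\lambda$, then $\Delta_x=1-\lambda$. Otherwise $\min\{P_x(y),\lambda\}\ge\lambda P_x(y)/p$ for all $y$. In both cases,
$$\Delta_x\ge\min\{1/2,\ \lambda(1/p-1)\}\ge0.\tag{4}$$

*Case $n/\eta\ge1000$.* Set
$$r_0=\frac{nK}{25000\,\eta}\ge\frac K{8\pi},\qquad\lambda(u)=\tfrac12\,2^{-|u|/(2r_0)}.$$
Let $\nu_x$ place mass $r_0$ at $-\angle x_i$ for each entry with $|x_i|^2\le2$. By the power constraint, the average of $|\nu_x|$ over the code is at least $nr_0/2$. Lemma 5 applies to every nonzero $\nu_x$.

For $u\in E(\nu_x)$, the number $J$ of ambiguous entries of $x$ satisfies $J\ge|u|/r_0>0$. Hence $p\le2^{-J/2}$ and $\lambda\ge\frac12 2^{-J/2}$. By (4), $\Delta_x\ge\frac12(1-2^{-1/2})>1/7$.

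Each $E(\nu_x)$ lies in the disc of radius $nr_0$. The integral of $\lambda$ over the plane is $4\pi r_0^2/(\ln2)^2<27r_0^2$. Averaging (3) over $u$ therefore gives, for every code,
$$\pi\gamma\,\mathbb P\{\text{error}\}\ge e^{-n^2r_0^2/\gamma}\,\frac{nKr_0}{224}-54\eta r_0^2.$$
Since $54/25000<1/224$, the right side tends to a positive absolute multiple of $n^2K^2/\eta$.

*Case $n/\eta<1000$.* Here $n<500$ and $n^2/\eta<10^6$, so it suffices to show that $\liminf\gamma P_e^*\ge cK^2$. For $K<16$, only finitely many triples $(K,n,M)$ occur, and Lemma 2 covers them.

Let $K\ge16$ and $|u|\le K/100$. At least half of the codewords have energy at most $2n$. For these, Lemma 1(4) and the inequality of arithmetic and geometric means give
$$\max_yP_x(y)\le\big((1+4\sqrt2\,|u|)/K\big)^n\le8^{-n}.$$
The probability of correct decoding is thus at most $1/2+K^n8^{-n}/M\le3/4$. Hence $P_e^*\ge\frac14\big(1-e^{-K^2/(10^4\gamma)}\big)$, as required. ∎
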